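# Tight Memory Bounds for One-Pass Dominant Frequency Estimation in Wide Bands

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work studies how much memory a compressive sensing (CS) front end can save by reporting dominant frequencies instead of reconstructing the spectrum. A signal in $[-1,1]^N$ passes once in time order, and $s$ of the $B$ Discrete Cosine Transform (DCT) bins in a band exceed all the others by a normalized degree $\gamma$. For $\gamma$ below an absolute constant, $s\le(400\gamma)^{-2}$ and $B\ge\gamma^{-60}$, we prove that finding these bins requires $\Omega((s/\gamma)^{2/3}\log B+\gamma^{-2}\log(1/\gamma))$ bits. We construct a front end that attains this bound, up to a constant factor and an additive $O(\log N)$, from $(\gamma^{-1}\log N)^{O(1)}$ samples. In the same range, every design that stores nonadaptive samples or linear accumulators, including the partially computed DCT, needs $\Omega(\gamma^{-2}\log B)$ bits. Memory of that order, plus a seed, already suffices to estimate the whole band. The results are asymptotic.**

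***Index Terms*—Compressed sensing, Frequency estimation, Discrete cosine transforms, Streaming algorithms, Lower bounds**

## I. Introduction

A small sensor sees its signal only once, and whatever it does not keep is lost. Compressive sensing keeps a few random samples and reconstructs the signal later. Many applications, however, need only the location of the strongest periodic component. The system in [1] exploits this with an estimation unit, which reads the dominant frequency off a partially computed DCT and lets reconstruction be skipped. Its analysis gives a sufficient condition for success in terms of the *dominance degree*, the additive gap between the leading coefficient and its competitors. It leaves open how small such a unit can be.

We answer this question for wide search bands, measuring size in bits of memory. Let $\gamma$ be the normalized dominance degree and $B$ the number of bins. There can be about $\gamma^{-2}$ coefficients of size $\gamma$, and the index of each costs $\log B$ bits. Later samples can raise or lower any of them, so it may seem that all of these indices must be kept. In fact the space of about $\gamma^{-2/3}$ indices is necessary and sufficient, together with a table whose size does not depend on $B$. Table I gives the bounds for $s$ dominant frequencies.

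TABLE I: Memory in bits, up to constant factors, for $\gamma\le\gamma_0$, $s\le(400\gamma)^{-2}$ and $B\ge\gamma^{-60}$. Upper bounds carry an extra $O(\log N)$, which is absorbed when $B=N^{\Omega(1)}$.

| Task | Front end | Memory |
|---|---|---|
| Estimate the band within $\gamma/3$ | any one-pass | $\gamma^{-2}\log B$ |
| Find $s$ dominant bins | stored nonadaptive samples or linear accumulators | $\gamma^{-2}\log B$ |
| Find $s$ dominant bins | any one-pass | $(s/\gamma)^{2/3}\log B+\gamma^{-2}\log(1/\gamma)$ |

The last row is the main result. For example, take the full band with $s=1$ and $\gamma=(\log N)^{-1/2}$. The structure of [1] then needs $\Theta(\log^2N)$ bits, while the optimum is $\Theta(\log^{4/3}N)$.

The exponent comes from energy. A ladder of $L$ coefficients spaced $\gamma$ apart has energy of order $L^3\gamma^2$, so a bounded signal has room for about $\gamma^{-2/3}$ rungs. Our lower bound shows that each rung costs one index. Our design shows that one index per rung suffices on average, however many frequencies share a rung.

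We begin with the DCT and earlier work. The model and the lower bounds come next. The matching front end is then given as a design example, followed by a discussion of its limits.

## II. Background And Related Works

### A. DCT Basis

Let $N$ be even, $x\in[-1,1]^N$ and $\theta_t=\pi(2t+1)/(2N)$. For $1\le f<N$ define

$$c_f(t)=\frac1N\sum_{0\le u<t}x_u\cos f\theta_u,\qquad c_f=c_f(N).$$

The orthonormal DCT coefficient is $\sqrt{2N}\,c_f$, so the degree $M$ of [1] corresponds to $\gamma=M/\sqrt{2N}$. Orthogonality and boundedness give

$$\sum_f c_f(t)^2\le\frac12,\qquad |c_f(t)-c_f(t')|\le\frac{|t-t'|}{N}.\tag{1}$$

The search band $R\subseteq\{1,\dots,N-1\}$ consists of $B\ge2$ consecutive bins. Logarithms are to base 2 unless marked otherwise, and all hidden constants are absolute.

### B. Sparse Fourier Sampling

Large Fourier coefficients can be found from few samples [2]–[4]. Sparse recovery has since reached the optimal nonadaptive sample count in one dimension [5], [6]; see [7] for a recent account. The correlation estimator for one tone is analyzed in [8]. These works count samples and operations. Storing their nonadaptive samples falls under the second row of Table I.

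The lower bound for sparse recovery in [9] superposes messages at geometrically growing amplitudes and peels them off one at a time. We borrow the peeling. Its subtraction step is unavailable here, because later samples cannot erase earlier ones. An opposite tone played later lowers the peak but raises its sidebands.

### C. Streaming Algorithms

The closest result we know is that of Bhattacharyya, Dey and Woodruff [10]. In an insertion-only stream of $m$ items from a universe of size $n$, they find a most frequent item, up to error $\varepsilon m$, in $O(\varepsilon^{-1}\log\varepsilon^{-1}+\log n+\log\log m)$ bits. They keep short fingerprints of the candidates and the full identity of the current leader only. We borrow the fingerprints. Theorem 1 shows that a single full identity cannot suffice for a spectrum.

The term $\gamma^{-2}\log(1/\gamma)$ reflects the known one-way cost of sparse set disjointness [11], and we prove the variant that we need. Other separations between streaming and linear sketching appear in [12]. We know of no earlier bound, upper or lower, with the term $(s/\gamma)^{2/3}\log B$.

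## III. Theory

### A. Signal And Front End Model

**Definition 1.** *A set $F\subseteq R$ is* $\gamma$-dominant *if $|c_f|\ge|c_g|+\gamma$ for all $f\in F$ and $g\in R\setminus F$. It is* $\gamma$-leading *if $|c_f|>|c_g|-\gamma$ for all such $f,g$.*

Leading sets of every size exist for every signal. A dominant set is the only leading set of its size. Our lower bounds assume that a dominant set exists, while our design finds a leading set for any signal. We compare magnitudes, whereas [1] writes the gap as a difference of signed coefficients. A gap in magnitudes implies a gap in that sense, so the lower bounds cover both readings.

**Definition 2.** *A* one-pass *front end with $S$ bits sees $x_0,\dots,x_{N-1}$ in order, carries at most $S$ bits from one instant to the next, and then answers. A front end is* separable *with $S$ bits if its answer is determined by its random string and two $S$-bit strings, one computed from each half of the signal and the random string.*

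In the lower bounds the front end may read every sample exactly. Its clock, random string and computation are free. Throughout this section we assume

$$\gamma\le\gamma_0,\qquad 1\le s\le(400\gamma)^{-2},\qquad B\ge\gamma^{-60},\tag{2}$$

where $\gamma_0$ is a sufficiently small absolute constant. We use the following notation:

- $U=\lfloor B^{1/14}\rfloor$, the number of available tones, so that $U\ge\gamma^{-4}$;
- $\Delta=U^{12}$, their minimum spacing;
- $W=\lfloor\sqrt U\rfloor$, so that $W\ge\gamma^{-2}/2$ and $\log W=\Omega(\log B)$.

### B. Bounded Signals With Prescribed Peaks

A sum of many tones can leave $[-1,1]$ even when its energy is small. We need to bring it back while moving no coefficient by more than a fraction of $\gamma$. We first choose tones whose intermodulation products do not pile up.

**Lemma 1.** *There is a set $\mathcal U\subseteq R$ of size $U$ such that*

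1. *its elements are at least $\Delta$ away from each other and from $0$ and $N$;*
2. *the sums $\sigma K=\sum_{f\in K}\sigma_ff$, over all 7-element sets $K\subseteq\mathcal U$ and all $\sigma\in\{\pm1\}^K$, are distinct modulo $2N$.*

*Proof.* Choose elements greedily, avoiding every nontrivial relation $\sum k_ff\equiv0\pmod{2N}$ with $|k_f|\le2$ and $\sum|k_f|\le14$. This ensures property 2. A new element $f$ creates such a relation only if $f$ or $2f$ is congruent to a sum of 13 terms, each zero or plus or minus an earlier element. That excludes at most $3(2U)^{13}$ bins. Property 1 excludes at most $2U\Delta$ more. The total is below $U^{14}\le B$ for small $\gamma_0$. □

The next proof uses the imaginary Riesz products of Salem and Zygmund [13]. Combining Riesz products to suppress higher orders is also a classical device [14].

**Lemma 2.** *Let $A,A'\in\mathbb R^{\mathcal U}$ each have $\ell_2$-norm at most $1/10$ and $\ell_\infty$-norm at most $\gamma^{1/3}$. Let $\epsilon\in\{\pm1\}^{\mathcal U}$ be uniform. There is a signal in $[-1,1]^N$ whose first half depends only on $(A,\epsilon)$ and whose second half depends only on $(A',\epsilon)$, such that with probability at least $0.99$,*

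$$\Big||c_f|-\tfrac14|A_f+A'_f|\Big|\le\tfrac\gamma2\quad\text{for all }f\in\mathcal U,\tag{3}$$

$$|c_g|\le\tfrac16\|A-A'\|_\infty+\tfrac\gamma2\quad\text{for all }g\in R\setminus\mathcal U.\tag{4}$$

*Proof.* Let $h_1(m)$ and $h_2(m)$ be the sums of $N^{-1}\cos m\theta_t$ over the first and second half. Both equal $1/2$ at $m=0$. For $m\notin2N\mathbb Z$,

$$h_1(m)=-h_2(m)=\frac{\sin(\pi m/2)}{2N\sin(\pi m/2N)}.$$

Their common magnitude $h$ has period $2N$. If $m$ is at distance $d\ge1$ from $2N\mathbb Z$, then

$$h(m)\le\min\Big(\frac13,\frac1{2d}\Big),\qquad\text{and hence}\quad\sum_{m\bmod 2N}h(m)^2\le1.\tag{5}$$

On the first half, set

$$G_\nu(t)=\operatorname{Im}\prod_{f\in\mathcal U}(1+3i\nu\epsilon_fA_f\cos f\theta_t),\qquad x_t=\frac{45G_1(t)-9G_2(t)+G_3(t)}{90}.$$

On the second half use $A'$ in place of $A$. For $\nu\le3$ we have $|G_\nu|\le\exp(9\nu^2/200)<3/2$, so $|x_t|\le1$.

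Expanding the products on the first half gives

$$x_t=\sum_{K\subseteq\mathcal U,\ |K|\text{ odd}}\lambda_{|K|}\prod_{f\in K}\epsilon_fA_f\cos f\theta_t,\qquad\lambda_d=(-1)^{\frac{d-1}2}\,3^d\,\frac{45-9\cdot2^d+3^d}{90}.$$

Here $\lambda_1=1$, $\lambda_3=\lambda_5=0$ and $|\lambda_d|\le9^d$.

We first bound the terms with $|K|\ge7$. Their contribution to $c_g$ is

$$\xi_g=\sum_{|K|\ge7\text{ odd}}\lambda_{|K|}\Big(\prod_{f\in K}\epsilon_fA_f\Big)\mathbb E_\sigma h_1(g-\sigma K),$$

where $\sigma$ is uniform. Bonami's inequality [15, Ch. 9] states that, for real $b_K$,

$$\mathbb E\Big(\sum_Kb_K\prod_{f\in K}\epsilon_f\Big)^4\le\Big(\sum_K3^{|K|}b_K^2\Big)^2.$$

With Jensen's inequality it gives $\mathbb E\xi_g^4\le v_g^2$, where

$$v_g=\sum_{|K|\ge7}w_K\,\mathbb E_\sigma h(g-\sigma K)^2,\qquad w_K=\prod_{f\in K}243A_f^2.$$

Over all subsets, $\sum_Kw_K\le e^{2.43}<12$. Thus $\sum_{g\in R}v_g\le12$ by (5).

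To bound a single $v_g$, split $K$ into its seven smallest elements $K_1$ and the rest $K_2$. Fix $K_2$ and its signs. By Lemma 1, the arguments $g-\sigma K$ are distinct modulo $2N$ as $K_1$ and its signs vary. By (5), their total contribution is at most $w_{K_2}(243\gamma^{2/3})^7$. Averaging over the signs of $K_2$ and summing over $K_2$ gives $v_g=O(\gamma^{14/3})$. Therefore

$$\Pr\Big(\max_{g\in R}|\xi_g|>\frac\gamma8\Big)\le\Big(\frac8\gamma\Big)^4\sum_{g\in R}v_g^2=O(\gamma^{2/3})\le0.005.$$

The same bound holds for the second half.

The linear terms of both halves contribute

$$\frac12\sum_{f\in\mathcal U}\sum_\pm\epsilon_f\big[A_fh_1(g\pm f)+A'_fh_2(g\pm f)\big]$$

to $c_g$. By Lemma 1, every argument $g\pm f$ is at least $\Delta/2$ away from $2N\mathbb Z$, except possibly one of the form $g-f$. The distant terms total at most $U/\Delta\le\gamma/4$. The exceptional term equals $\epsilon_f(A_f+A'_f)/4$ if $g=f$, and otherwise has magnitude at most $|A_f-A'_f|/6$. Adding the errors proves (3) and (4). □

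### C. Memory Lower Bound

**Theorem 1.** *Assume (2). Suppose that a one-pass front end with $S$ bits returns the $\gamma$-dominant set of size $s$, with probability at least $2/3$, on every signal that has one. Then*

$$S=\Omega\big((s/\gamma)^{2/3}\log B+\gamma^{-2}\log(1/\gamma)\big).$$

*Proof.* Fix $W$ disjoint groups of $W$ tones in $\mathcal U$. All signals come from Lemma 2. Let $\omega$ consist of $\epsilon$ and the front end's random string, and let $\Pi$ be the state after the first half. We use Fano's inequality in this form: data that determine a uniform variable on $V$ values with probability at least $0.6$ carry at least $0.6\log V-1$ bits of information about it. It suffices to prove the two terms separately.

*First term.* Let $L=\lfloor(400^2s\gamma^2)^{-1/3}\rfloor\ge1$, so that $sL\le W$. Draw one uniform tone from each of $sL$ groups, independently, and arrange them in $s$-tuples $X_1,\dots,X_L$. Set

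$$A_f=8\gamma(4L+j)\quad\text{for }f\in X_j,$$

and $A_f=0$ elsewhere. Then $\|A\|_\infty\le40\gamma L\le\gamma^{1/3}$ and $\|A\|_2^2\le1600s\gamma^2L^3\le1/100$.

For each $j$ we build a second half that makes $X_j$ dominant. Set $A'_f=-8\gamma L$ on $X_{j+1},\dots,X_L$, and zero elsewhere. This vector obeys the same norm bounds. The quantity $|A_f+A'_f|/4$ equals $2\gamma(4L+k)$ on $X_k$ for $k\le j$, and is at most $8\gamma L$ on the rest of $\mathcal U$. The sidebands obey $\|A-A'\|_\infty/6\le8\gamma L$. By (3) and (4), with probability at least $0.99$,

$$\min_{f\in X_j}|c_f|\ge2\gamma(4L+j)-\frac\gamma2,\qquad\max_{g\in R\setminus X_j}|c_g|\le2\gamma(4L+j-1)+\frac\gamma2.$$

In that event $X_j$ is $\gamma$-dominant.

The state $\Pi$ does not depend on $j$, and the second half is determined by $X_{>j}$ and $\omega$. Running the front end from $\Pi$ therefore recovers $X_j$ with probability above $0.6$. By the chain rule,

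$$S\ge\sum_{j=1}^LI(X_j;\Pi\mid X_{>j},\omega)\ge L(0.6s\log W-1)=\Omega\big((s/\gamma)^{2/3}\log B\big).$$

*Second term.* Let $n=\lfloor(400\gamma)^{-2}\rfloor$. Now let $X=(X_1,\dots,X_n)$ consist of one independent uniform tone from each of $n$ groups. Draw $J$ uniformly from $\{1,\dots,n\}$. Put $Y_J=X_J$, and draw every other $Y_k$ afresh from group $k$. Fix $s-1$ padding tones outside these groups.

Let $A$ equal $8\gamma$ on $X$ and the padding, and let $A'$ equal $8\gamma$ on $Y$ and the padding. Both vanish elsewhere and satisfy the hypotheses of Lemma 2. With probability at least $1-n/W\ge0.99$, the tuples agree only at $J$. In (3), the $s$ shared tones have nominal size $4\gamma$ and the others at most $2\gamma$. In (4), the nominal size is at most $4\gamma/3$. The front end therefore finds $X_J$, and with it $J$, with probability above $0.6$.

Since $J$ is independent of $(X,\Pi,\omega)$,

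$$
\begin{aligned}
0.6\log n-1&\le H(Y\mid\Pi,\omega)-H(Y\mid\Pi,\omega,J)\\
&\le n\log W-(n-1)\log W-\frac1n\sum_kH(X_k\mid\Pi,\omega)\\
&=\frac1n\sum_kI(X_k;\Pi\mid\omega)\le\frac Sn.
\end{aligned}\tag{6}
$$

The last step uses the independence of the $X_k$. Hence $S=\Omega(\gamma^{-2}\log(1/\gamma))$. □

The tolerance $\beta$ that [1] allows for spectral leakage does not weaken the bound. An answer that is off by fewer than $\Delta/2$ bins still identifies the tone.

### D. The Role of Separability

A front end that stores quantized samples taken at signal-independent times is separable, whatever it later computes from them. So is a bank of fixed-point accumulators, and more generally any state formed by adding one term per sample in an abelian group of order at most $2^S$. Both natural implementations of the partial DCT are therefore separable.

**Theorem 2.** *Assume (2). Each of the following requires $S=\Omega(\gamma^{-2}\log B)$:*

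1. *a separable front end with the guarantee of Theorem 1;*
2. *a one-pass front end that, on every signal, estimates all $c_f$ with $f\in R$ within $\gamma/3$ with probability at least $2/3$.*

*Proof.* Use the second family of signals above. For part 1, let $\Pi$ and $\Pi'$ be the two strings. They are independent given $(J,X_J,\omega)$. Moreover, each of $X$ and $Y$ is uniform and independent of $J$. As in the last step of (6),

$$0.6\log W-1\le I(X_J;\Pi,\Pi'\mid J,\omega)\le I(X_J;\Pi\mid J,\omega)+I(Y_J;\Pi'\mid J,\omega)\le\frac{2S}n.$$

For part 2, take $A'=0$. By (3), the tones of $X$ have magnitude at least $3\gamma/2$, and the other tones of their groups at most $\gamma/2$. The estimates then determine $X$, so $S\ge0.6n\log W-1$. □

## IV. Design Example

We now build a front end that matches Theorem 1. Assumption (2) is dropped, and the clock, random seeds and workspace are all counted as memory. Let $0<\gamma\le1/2$, and put

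$$\eta=1/\lceil13/\gamma\rceil,\qquad Q=\lceil\eta^{-1}\log N\rceil.$$

The design has three units. The first estimates a coefficient when given its index. The second announces an index whenever its coefficient may have moved. The third records indices in checksums grouped by magnitude. An index has to change checksums only when its coefficient moves, and then the second unit recovers it from the signal.

### A. Coefficient Estimation

The first unit is a partial DCT on one-bit samples.

**Lemma 3.** *For $0<\delta<1/2$, a separable one-pass unit can store $O(\eta^{-2}\log(1/\delta))$ one-bit samples so that, for any fixed $f$ and $t$, it computes at time $t$ an estimate $\tilde c_f(t)$ with*

$$\Pr\big(|\tilde c_f(t)-c_f(t)|>\eta\big)\le\delta.$$

*Its total memory is $O(\eta^{-2}\log(1/\delta)+\log N)$ bits.*

*Proof.* We use the median-of-averages sampler of Bellare, Goldreich and Goldwasser [16], [17]. From a seed of $O(v+\log(1/\varepsilon)+\log(1/\delta))$ bits, it generates $O(\log(1/\delta))$ groups of $O(\varepsilon^{-2})$ points in $\{0,1\}^v$. For any fixed function into $[-1,1]$, the median of the group averages is within $\varepsilon$ of the mean with probability at least $1-\delta$. The groups are pairwise independent samples seeded by a walk on an explicit expander, so any point can be regenerated in space linear in the seed.

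Take powers of two $N'\in[N,2N)$ and $D\in[4/\eta,8/\eta)$. Sample pairs $(u,z)$, where $0\le u<N'$ and $z$ is the midpoint of one of $D$ equal subintervals of $[-1,1]$. If $u<N$, store the bit $\operatorname{sgn}(x_u-z)$, with $\operatorname{sgn}0=1$. Its mean over $z$ is within $1/D$ of $x_u$.

Consider the function equal to $\operatorname{sgn}(x_u-z)\cos f\theta_u$ for $u<t$ and to zero otherwise. Its mean times $N'/N$ is within $\eta/4$ of $c_f(t)$. Taking $\varepsilon=\eta/4$ adds at most $\eta/2$, which leaves $\eta/4$ for rounding. □

With $\delta=1/(10B)$, this unit estimates the whole band within $\eta$ with probability at least $0.9$. Its $s$ largest estimates then form a $\gamma$-leading set. This gives the upper bounds in the first two rows of Table I.

If $N<Q^{44}$, that method uses only $O(\gamma^{-2}\log Q)$ bits, and we take it as our front end. In the rest of the construction, $N\ge Q^{44}$.

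### B. Frequency Search

Divide time into $T=Q^{28}$ blocks of length $\lfloor N/T\rfloor$ or $\lceil N/T\rceil$. The search combines two known ideas: sampling along a random progression while guessing its phase increment [18], and locating a frequency from phases at several shifts [4].

**Lemma 4.** *There is a one-pass unit with $O(\log N)$ bits that reads at most $Q^{45}$ samples at signal-independent times. At the end of each block it announces at most $T$ bins, one at a time. With probability at least $0.99$, for every $f\in R$ and every block end $t$,*

$$|c_f(t)-c_f(t')|\le2\eta,\tag{7}$$

*where $t'\le t$ is the time of the latest announcement of $f$, or $0$ if there is none.*

*Proof.* Write $e(z)=e^{2\pi iz}$, and let $\|z\|$ be the distance from $z$ to $\mathbb Z$. Consider a block with samples $y_0,\dots,y_{\ell-1}$. Call $f$ *active* if the sum of $x_t\cos f\theta_t$ over the block has magnitude at least $\eta\ell$.

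Choose a prime $p\in(7\ell/\eta,14\ell/\eta]$ and extend $y$ by zeros to $\mathbb Z_p$. Put $\hat y(u)=p^{-1}\sum_ty_te(-ut/p)$, and let $u_f$ be the integer nearest to $pf/(2N)$. If $f$ is active, then $|\sum_ty_te(-ft/2N)|\ge\eta\ell$. Replacing $f/(2N)$ by $u_f/p$ changes each of the $\ell$ terms by at most $\pi\ell/p<\eta/2$. Hence

$$|\hat y(u_f)|\ge\eta^2/28\ge Q^{-4}.\tag{8}$$

Let $m=Q^{16}<p$ and $n=\lceil\log_Qp\rceil\le\log_QN+3$. Before the block, draw $\tau,\alpha\in\mathbb Z_p$ and a multiple $b$ of $Q^{-24}$ in $[0,1)$, uniformly and independently. For each of the $n+2\le Q$ shifts $d\in\{0,1,Q,\dots,Q^n\}$, accumulate

$$Z_d=\frac1m\sum_{k=0}^{m-1}y_{\tau+d+\alpha k}\,e(-bk)$$

to precision $Q^{-7}$. Terms are added when their samples arrive. The accumulators take $O(n\log Q)=O(\log N)$ bits.

At the end of the block, compute $\varphi_d=\arg(Z_d/Z_0)/2\pi$ to precision $Q^{-3}$. Find the first $u\in\mathbb Z_p$ with $\|\varphi_d-ud/p\|\le Q^{-2}$ for all shifts, and announce every $f\in R$ with $u_f=u$. There are at most $2N/p+1\le T$ such bins. If a phase is undefined or no $u$ exists, announce nothing.

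Fix an active $f$. For each $d$, the $m$ points $\tau+d+\alpha k$ are uniform and pairwise independent. By Chebyshev's inequality, the average of $y_te(-u_ft/p)$ over them is within $Q^{-7}$ of $\hat y(u_f)$, except with probability $Q^{-2}$. This holds for all shifts with probability at least $1/2$. Given $\tau$ and $\alpha$, we have $\|b-u_f\alpha/p\|\le Q^{-24}$ with probability at least $Q^{-24}$. When both events occur, the computed values satisfy

$$\big|Z_d-e(u_f(\tau+d)/p)\,\hat y(u_f)\big|\le2Q^{-7}+2\pi mQ^{-24}\le3Q^{-7}.$$

By (8), the relative error is at most $3Q^{-3}$, so $u_f$ passes the test.

Suppose that $u$ also passes, and put $z=(u-u_f)/p$. Then $\|Q^jz\|\le2Q^{-2}$ for $0\le j\le n$. This forces $\|Q^{j+1}z\|=Q\|Q^jz\|$, so $\|z\|\le2Q^{-n-2}<1/p$ and $u=u_f$. An active bin is therefore announced with probability at least $Q^{-25}$, independently across blocks.

By a union bound over bins and starting blocks, the probability that some bin is missed in $Q^{26}$ successive active blocks is at most $N^2e^{-Q}\le0.01$. Outside this event, the active blocks between $t'$ and $t$ change the coefficient by at most $2Q^{26}/T\le\eta$. The inactive blocks change it by at most $\eta$. □

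### C. Dominant Frequency Algorithm

Assume $1\le s\le\min(B,\gamma^{-2})$, and put

$$\Lambda=\lceil(s\eta^2)^{-1/3}\rceil,\qquad\kappa=1600s.$$

Then $s\Lambda=\Theta((s/\gamma)^{2/3})$, $s\Lambda\ge\eta^{-2/3}$ and $\eta^{-2}\le s\Lambda^3$.

We run the search unit and the estimation unit with $\delta=1/(100T^2)$. Independently, we draw two hash functions with $O(\log N)$-bit seeds. The *fingerprint* is a universal hash from $R$ to $100T^4$ values. The *rank* $\rho(f)$ is the number of leading zeros in a 4-wise independent hash of $f$ to $\lceil\log B\rceil$ bits.

Each bin has a *level* $j_f$, initially zero. For $j\ge1$ and $r\ge0$, define the cell

$$C_{j,r}=\{f\in R:\ j_f=j,\ \rho(f)\ge r\}.$$

The third unit maintains the following records.

1. A table holds the fingerprint and level of each bin of positive level.
2. For each cell with $2^rj^2\le\Lambda^2$, a checksum holds its size and the sums $\sum_{f\in C_{j,r}}f^k$ for $1\le k\le\kappa$. The sums are taken modulo the least prime above $\max(B,\kappa)$.
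3. A list holds the level and the position in $R$ of each bin with $2^{\rho(f)}j_f^2>\Lambda^2$.

Every cell with at most $\kappa$ members can be recovered. If it has a checksum, Newton's identities give the polynomial whose roots are its members, and distinct bins of $R$ have distinct residues. Otherwise all its members are on the list. Power sums are used in this way in [19], and nested subsampling is the standard method for sampling under deletions [20].

**Input:** samples in time order, degree $\gamma$, count $s$
**Output:** $s$ bins of $R$

```
begin
  for each block, ending at time t, do
    feed the block to the estimation and search units;
    for each announced bin f do
      look up its old level by fingerprint (0 if absent);
      remove f from the table, checksums and list, if present;
      j_f <- floor( |estimate of c_f(t)| / (6η) );
      if j_f > 0, enter f in the records for its new level;
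      abort if the table exceeds 1/η² entries or the list 7sΛ;
    end
  end
  j* <- the s-th largest level in R, read from the table;
  output the members of C(j,0) for every j > j*;
  if j* > 0, fill up to s bins from a recoverable cell C(j*,r)
    with enough members, and abort if there is none;
  otherwise fill up with any other bins;
end
```

Algorithm 1: One-Pass Dominant Frequency Estimation

**Theorem 3.** *Let $0<\gamma\le1/2$ and $1\le s\le\min(B,\gamma^{-2})$. On every signal in $[-1,1]^N$, the front end returns a $\gamma$-leading set of size $s$ with probability at least $0.9$. It reads $(\gamma^{-1}\log N)^{O(1)}$ samples at signal-independent times, and its worst-case memory is*

$$O\big((s/\gamma)^{2/3}\log B+\gamma^{-2}\log(1/\gamma)+\log N\big)\text{ bits}.$$

*Proof.* We first count resources. There are at most $\sum_{r\ge0}\Lambda2^{-r/2}<4\Lambda$ checksums. Together with the list they take $O(s\Lambda\log B)$ bits, which also suffices for decoding. The table and stored samples take $O(\gamma^{-2}\log Q)$ bits, and everything else takes $O(\log N)$. Since

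$$\log\log N=2\log(1/\gamma)+\log(\gamma^2\log N)\le2\log(1/\gamma)+\gamma^2\log N,$$

we have $\gamma^{-2}\log Q=O(\gamma^{-2}\log(1/\gamma)+\log N)$. This proves the memory bound, including the case $N<Q^{44}$. The sample bound follows from Lemmas 3 and 4.

For correctness, consider a run without the two size limits. There are at most $T^2$ announcements, and they are independent of the estimation unit and of both hashes. With probability at least $0.97$, therefore, (7) holds, every requested estimate is within $\eta$, and distinct announced bins have distinct fingerprints. Fix such an outcome. All levels are now determined, and the ranks are still 4-wise independent.

After each block end $t$ has been processed, every $f\in R$ satisfies

$$6\eta j_f-3\eta\le|c_f(t)|\le6\eta j_f+9\eta.\tag{9}$$

At time $N$, the relation $j_f\ge j_g$ thus implies $|c_f|\ge|c_g|-12\eta>|c_g|-\gamma$. Any $s$ bins of highest level form a $\gamma$-leading set. It remains to show that the size limits hold and that such bins are recovered.

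*Size limits.* For $1\le k\le1/\eta$, set $t_k=\lceil k\eta N\rceil$ and $w_{k,f}=|c_f(t_k)|/\eta$. By (1), $\sum_fw_{k,f}^2\le\eta^{-2}$.

While a block end is being processed, each level satisfies (9) either at that block end or at the preceding one. Some $t_k$ lies within $2\eta N$ of both. For that $k$, (1) gives $w_{k,f}\ge6j_f-5\ge j_f$ whenever $j_f\ge1$. So the table has at most $\eta^{-2}$ entries, and the list is contained in

$$\mathcal E_k=\{f\in R:\ 2^{\rho(f)}w_{k,f}^2>\Lambda^2\}.$$

Because $\Pr(2^{\rho(f)}>z)\le1/z$ for all $z>0$, the mean $\mu$ of $|\mathcal E_k|$ is at most $\eta^{-2}/\Lambda^2\le s\Lambda$. By 4-wise independence, its fourth central moment is at most $\mu+3\mu^2\le4(s\Lambda)^2$. Hence

$$\Pr(|\mathcal E_k|>7s\Lambda)\le\frac1{324(s\Lambda)^2}\le\frac\eta{324}.$$

Summing over $k$, the probability that the list ever exceeds its limit is at most $1/324$.

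*Recovery.* Each level above $j^*$ has fewer than $s$ members and is recovered. Suppose that $j^*\ge1$, and let this level have $n^*$ members. If $n^*\le\kappa$, the whole level is recovered. Otherwise choose $r$ with $\mu'=n^*2^{-r}\in(\kappa/4,\kappa/2]$. Since $2^r<B$, the size of $C_{j^*,r}$ has mean $\mu'$ and variance at most $\mu'$. It lies in $[\mu'/2,3\mu'/2]\subseteq[s,\kappa]$, except with probability $4/\mu'\le0.01$. That cell supplies the remaining bins.

The total failure probability is below $0.1$. □

### D. Discussion

Under (2) and $B=N^{\Omega(1)}$, Theorems 1 and 3 agree up to a constant factor. For one dominant frequency, the saving over every separable front end reaches the order $\gamma^{-4/3}$ once $\log B\ge\gamma^{-4/3}\log(1/\gamma)$, and no one-pass design saves more. The saving falls to a constant when $B$ is polynomial in $1/\gamma$. It does the same when $s$ reaches the order $\gamma^{-2}$, where finding the dominant bins costs as much as estimating the band.

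The constants and the exponents of $Q$ are large, and we make no claim about running time. The results do not suggest replacing the partial DCT in the narrow band and 1024-point segments used for heart rate in [1].

Algorithm 1 also reads more samples than the $O(\gamma^{-2}\log B)$ of Lemma 3. We do not know whether that sample count and the optimal memory can be achieved together.

## V. Conclusions

For wide bands and small $\gamma$, in the range (2), we have determined the memory needed to find $s$ dominant frequencies of a bounded signal in one pass, up to constant factors and an additive $O(\log N)$. Two conclusions follow in that range. 1) A front end that stores nonadaptive samples or linear accumulators gains at most a constant factor in memory by skipping reconstruction. 2) A general front end can lower the coefficient of $\log B$ from $\gamma^{-2}$ to $(s/\gamma)^{2/3}$, and no further.
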